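# Adapting to Smoothness and Margin in Continuum-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuum-armed bandits on $[0,1]^d$ when the learner knows neither the Hölder exponent $\alpha$ of the reward at its maximum nor the margin exponent $\beta$ of its near-optimal sets. Minimax regret cannot be attained for all parameters at once, and the attainable trade-offs were known only for $\beta=0$. We determine them in general. One algorithm can have regret $T^{\theta(\alpha,\beta)+o(1)}$ on every class of a given family if and only if
$$\theta(\alpha',\beta')\ \ge\ \bigl(1-\theta(\alpha,\beta)\bigr)\bigl(1+d/\alpha-\max(\beta,\beta')\bigr)$$
whenever the intervals $[\beta,d/\alpha]$ and $[\beta',d/\alpha']$ intersect. This identifies all families for which adaptation is free. For example, one algorithm has regret $\tilde O(T^{(d+1)/(d+2)})$ on Lipschitz functions and $\tilde O(\sqrt T)$ on functions with a quadratic peak. Finally, when $\beta>0$ is known, we characterize the attainable regrets up to constant factors by an integral condition. It reveals a logarithmic cost that comparisons of two classes do not detect.

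## 1 Introduction

Continuum-armed bandits model the online tuning of a continuous parameter, such as a price or a hyperparameter. Two properties of the reward determine how hard this is. Smoothness at the maximum dictates how fine a discretization must be, and the margin condition limits how much of the space must be discretized that finely. In applications, neither is usually known.

With smoothness exponent $\alpha$ and margin exponent $\beta$, the minimax regret is $\tilde\Theta(T^{(z+1)/(z+2)})$, where $z=d/\alpha-\beta$ (Auer et al., 2007; Locatelli and Carpentier, 2018). If $\alpha$ is known, zooming methods attain this rate without knowing $\beta$ (Kleinberg et al., 2008; Bubeck et al., 2011). If $\alpha$ is unknown, a polynomial loss is unavoidable: Locatelli and Carpentier (2018) proved a trade-off between any two classes with a common margin exponent. Hadiji (2019) matched their bound for $\beta=0$.

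To our knowledge, two questions have remained open. Is that bound attainable under a margin condition? And what is attainable when both exponents are unknown? We answer both.

### 1.1 Contributions

Theorem 1 characterizes the achievable regret exponents on an arbitrary family of classes. We represent the class $(\alpha,\beta)$ by the interval $[\beta,d/\alpha]$. Classes with intersecting intervals constrain each other through one explicit inequality, and there are no other constraints. The matching algorithm is an elimination method that chooses its mesh from the volume of the surviving region.

It follows that the exponent of Locatelli and Carpentier is tight for every $\beta$. When $\beta$ is also unknown, the Pareto frontier is infinite-dimensional, unlike the one-parameter frontier for $\beta=0$. We also give a necessary and sufficient condition for attaining the minimax exponents of a whole family simultaneously.

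For known $\beta>0$, Theorem 2 gives a finite-horizon characterization up to constant factors. Exploration costs at different scales add up, which strengthens the known lower bound by a factor $\ln T$ when adapting over an interval of smoothness exponents.

### 1.2 Related work

The closest works are Locatelli and Carpentier (2018) and Hadiji (2019), and we use Hadiji's notion of achievable rates. Related frontiers are known for finitely many arms (Lattimore, 2015) and for multiple best arms (Zhu and Nowak, 2020). Krishnamurthy et al. (2020) obtain zooming bounds and adaptive bounds with separate algorithms. Bull (2015) attains $\tilde O(\sqrt T)$ without knowing the smoothness for functions with regular peaks, a regime corresponding to $z=0$. For simple regret, adaptation costs only logarithmic factors (Grill et al., 2015; Bartlett et al., 2019).

Our lower bound hides a peak inside a level set of a reference function, as do Locatelli and Carpentier (2018) and Shekhar and Javidi (2022). The latter sum the resulting costs over level sets, and Potfer and Perchet (2026) express such sums as integrals of the gap for Lipschitz bandits. Section 3 uses this summation with a different smoothness exponent at each level.

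Our first algorithm builds on standard phased elimination. The second combines optimistic tree search (Munos, 2011) with two ideas from finite-armed bandits: bounding the expected underestimation of the best arm (Audibert and Bubeck, 2009), and penalizing arms unequally (Lattimore, 2015).

### 1.3 Setting and preliminaries

Let $\mathcal X=[0,1]^d$, with the sup norm $\|\cdot\|$. In round $t\le T$ the learner picks $x_t\in\mathcal X$ and observes $f(x_t)+\eta_t$. The function $f:\mathcal X\to[0,1]$ is measurable and the $\eta_t$ are independent standard Gaussians. The upper bounds use only that the noise is sub-Gaussian. Write $f^\star=\max f$, $\Delta=f^\star-f$ and
$$R_T(f)=\mathbb E\sum_{t=1}^T\Delta(x_t).$$

**Assumption 1 (Smoothness at the maximum).** For some maximizer $x^\star$ and all $x$, $\Delta(x)\le L\|x-x^\star\|^\alpha$.

**Assumption 2 (Margin).** For all $r>0$, $\operatorname{vol}\{\Delta\le r\}\le Lr^\beta$.

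For $c=(\alpha,\beta)$ and $L\ge1$, let $\mathcal H(c,L)$ be the set of functions satisfying both assumptions. Let $R_T(c,L)$ be the supremum of $R_T(f)$ over this set.

**Classes as intervals.** The assumptions place $\operatorname{vol}\{\Delta\le r\}$ between constant multiples of $r^{d/\alpha}$ and $r^\beta$. The parameter space is therefore $\mathcal P=\{(\alpha,\beta):\alpha>0,\ 0\le\beta\le d/\alpha\}$. For $c\in\mathcal P$ set
$$a=d/\alpha,\qquad I_c=[\beta,a],\qquad z=a-\beta .$$
Primed letters refer to a second class $c'$.

**Achievable rates.** Let $\mathcal C\subseteq\mathcal P$. A rate $\theta:\mathcal C\to[0,1]$ is *achievable* if some algorithm, which may know $T$, satisfies $R_T(c,L)\le T^{\theta(c)+o(1)}$ for each fixed $c\in\mathcal C$ and $L\ge1$. It is *Pareto optimal* if it is pointwise minimal among achievable rates.

**Cells.** The *cells of depth $k$* are the $2^{kd}$ cubes of side $2^{-k}$ in the nested dyadic partitions of $\mathcal X$. To *sample* a set $A$ is to play a uniform point of $A$. This has expected regret $\bar\Delta(A)$, the average of $\Delta$ over $A$. By Markov's inequality and Assumption 2, for $t>0$,
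$$\bar\Delta(A)\le t\quad\Longrightarrow\quad\operatorname{vol}(A)\le2L(2t)^\beta. \tag{1}$$
A sample is sub-Gaussian with variance proxy at most $2$. Hence the error $\xi$ of the mean of $n$ samples satisfies
$$\mathbb P(\xi\ge t)\le e^{-nt^2/4},\qquad \mathbb P(\xi\le -t)\le e^{-nt^2/4}. \tag{2}$$

## 2 Algorithm and Achievable Rates

### 2.1 Budget functions

The learner does not know $\alpha$, but it can measure the volume of the region that still looks $r$-optimal. If that volume is $r^b$, we let it spend regret $T^{m(b)}$ on exploring the region. A *budget function* is any map $m:[0,\infty)\to[1/2,1]$, and its rate is
$$\theta_m(c)=\sup_{b\in I_c}\max\Bigl\{m(b),\ 1-\frac{m(b)}{1+a-b}\Bigr\}.$$
The first term is the cost of exploration. The second reflects the accuracy this budget buys, since searching a volume $r^b$ for a peak of volume $r^a$ costs regret of order $r^{-(1+a-b)}$.

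### 2.2 Algorithm

Each phase uses the finest mesh that the budget allows. The mesh may become coarser from one phase to the next.

**Algorithm 1: Volume-Tuned Elimination (VOTE)**

*Input:* horizon $T\ge3$, budget function $m$, slack $\Lambda=2^\lambda\ge1$.

Set $\mathcal A_0=\mathcal X$. For $j=1,2,\dots$, until round $T$:

1. Define $b_j$ by $\operatorname{vol}(\mathcal A_{j-1})=2^{-jb_j}$. Let $m_j$ be the infimum of $m$ on $W_j=\{b\ge0:|b-b_j|\le\lambda/j\}$.
2. Let $k_j$ be the largest $k\ge0$ with $2^{kd}\operatorname{vol}(\mathcal A_{j-1})\le\Lambda^2 2^{-j}T^{m_j}$. Let $S_j$ be the set of depth-$k_j$ cells contained in $\mathcal A_{j-1}$. If $k_j$ does not exist or $S_j$ is empty, sample $\mathcal A_{j-1}$ in all remaining rounds.
3. Make $n_j=\lceil8\cdot4^j\ln T\rceil$ sweeps, each sampling every cell of $S_j$ once.
4. Keep the cells whose empirical mean in this phase is within $3\cdot2^{-j}$ of the largest. Let $\mathcal A_j$ be their union.

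**Lemma 1.** *Let $c\in\mathcal P$ and $\Lambda\ge\max\{2L\cdot24^\beta,\,2^dL^a\}$. Let $J\ge0$ be an integer such that*
$$j\bigl(1+a-\max(b,\beta)\bigr)\le m(b)\log_2T\quad\text{for all }1\le j\le J\text{ and }b\ge(\beta-2\lambda/j)_+. \tag{3}$$
*Then, with $\bar m=\sup_{I_c}m$, VOTE satisfies*
$$R_T(c,L)\le108\,\Lambda^2J\,T^{\bar m}\ln T+22\,\Lambda^2T2^{-J}+2 .$$

*Proof insight.* Up to phase $J$, the active region contains a cube around $x^\star$ and has small average gap. The first fact bounds its volume from below and the second from above, so $b_j$ stays close to $I_c$. Later phases may eliminate $x^\star$, but phase $j$ raises the average gaps by only $O(2^{-j})$. The proof is in Appendix A.

### 2.3 Achievable rates

**Theorem 1.** *Let $\mathcal C\subseteq\mathcal P$ and $\theta:\mathcal C\to[0,1]$. The following are equivalent.*

*(i) The rate $\theta$ is achievable.*

*(ii) For all $c,c'\in\mathcal C$, possibly equal, with $I_c\cap I_{c'}\neq\emptyset$,*
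$$\theta(c')\ge\bigl(1-\theta(c)\bigr)\bigl(1+a-\max(\beta,\beta')\bigr). \tag{4}$$

*(iii) There is a budget function $m$ with $\theta\ge\theta_m$ on $\mathcal C$.*

*Every achievable rate is achievable without knowing $T$. If $m$ is nonincreasing, VOTE with $\Lambda=\sqrt{\ln T}$ has $R_T(c,L)=O(T^{\theta_m(c)}\ln^3T)$ for each $c\in\mathcal P$ and $L\ge1$.*

*Proof insight.* Each class needs a certain budget at each point of its interval. Condition (4) says that every other class containing that point can afford it. We run VOTE with a continuous approximation of the largest requirement. The proof is in Appendix C.

**Remark 1.** For $c=c'$, (4) is the minimax bound $\theta(c)\ge(z+1)/(z+2)$. For $\beta=\beta'$, it is the exponent form of the bound of Locatelli and Carpentier (2018).

### 2.4 Matching lower bounds

Necessity of (4) comes from a finite-horizon bound that also locates where the regret is incurred.

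**Lemma 2.** *Suppose $I_c\cap I_{c'}\ne\emptyset$ and let $b=\max(\beta,\beta')$. Set $\gamma=d/b$ if $b>0$, and $\gamma=\max(\alpha,\alpha')$ otherwise. For $r\in(0,1]$ define*
$$\rho=r^{b/d},\qquad f_0(x)=\tfrac12\bigl(1-r(\|x\|/\rho)^\gamma\bigr).$$
*There is $L_0=L_0(d,b,\gamma)$ such that $f_0\in\mathcal H(c',L_0)$ and the following holds. If an algorithm has $R_T(c,L_0)\le rT/8$, then the rounds with $x_t\in(\rho/2,\rho)^d$ contribute at least*
$$2^{-\gamma-4}\,r^{-(1+a-b)}$$
*to $R_T(f_0)$.*

The proof is in Appendix B. For smoothness exponents at most $1$, its functions are globally Hölder. In that range our results therefore also hold with Assumption 1 replaced by global Hölder continuity.

### 2.5 Pareto-optimal rates and free adaptation

Both corollaries below are proved in Appendix C.

**Corollary 1.**

*(a) On the family of all classes with a fixed $\beta\ge0$, the Pareto-optimal rates are exactly $\max\{m,\,1-m/(1+z)\}$ for constants $m\in[1/2,1)$.*

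*(b) On $\mathcal P$, every Pareto-optimal rate has the form $\theta_m$. Conversely, $\theta_m$ is Pareto optimal whenever $m<1$ is nonincreasing and*
$$1-m(b')\le(1-m(b))(1+b'-b)\qquad\text{for all }b<b'.$$

**Corollary 2.** *The minimax exponents are simultaneously achievable on $\mathcal C$ if and only if all $c,c'\in\mathcal C$ with $\beta\le\beta'\le a$ satisfy*
$$1\le\frac{z+2}{z'+2}\le1+\beta'-\beta .$$

As an example, take the Lipschitz class $(1,0)$ together with the classes $(p,d/p)$, which contain the peaks $\Delta(x)\asymp\|x-x^\star\|^p$. By (4), an algorithm that attains the minimax exponent on $(1,0)$ has exponent at least
$$\max\Bigl\{\frac12,\ \frac{d+1-d/p}{d+2}\Bigr\}$$
on $(p,d/p)$. The second expression is also the exponent given by the integral lower bound of Potfer and Perchet (2026) for such a peak.

The budget $m(b)=\max\{1/2,(d+1-b)/(d+2)\}$ attains these exponents for all $p$ at once and keeps the minimax exponent on $(1,0)$. Thus $\tilde O(\sqrt T)$ regret on peaks of order $p$ is compatible with Lipschitz minimaxity exactly when $p\le2$. By comparison, the Lipschitz zooming bound for $p=2$ is $\tilde O(T^{(d+2)/(d+4)})$.

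## 3 The Known-Margin Problem

Pairs of classes determine the achievable exponents. We now show that they do not determine the regret up to constants, and give the condition that does when the margin is known.

### 3.1 Setting

Fix $\beta>0$, $\gamma=d/\beta$, $\alpha_0\in(0,\gamma]$ and $L\ge L_0(d,\beta,\gamma)$, all known to the learner. The unknown exponent $\alpha$ lies in a nonempty set $\mathcal S\subseteq[\alpha_0,\gamma]$. Write $z(\alpha)=d/\alpha-\beta$ and $R_T(\alpha)=R_T((\alpha,\beta),L)$.

A *profile* $\varepsilon:\mathcal S\to(0,1]$ specifies a target regret per round for each $\alpha$. Its exploration cost is
$$\Gamma(\varepsilon)=1+\int_0^1F(r)\,\frac{dr}{r},\qquad F(r)=\sup\bigl\{r^{-(1+z(\alpha))}:\alpha\in\mathcal S,\ \varepsilon(\alpha)\le r\bigr\},$$
with $\sup\emptyset=0$.

### 3.2 Algorithm

We build one tree for each $j\ge0$ such that $\mathcal S_j=\{\alpha\in\mathcal S:\varepsilon(\alpha)\le2^{-j}\}$ is nonempty. There are finitely many trees when $\Gamma(\varepsilon)<\infty$. Set $\alpha_j=\inf\mathcal S_j$ and, for $i\ge0$,
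$$K_j=\Bigl\lceil\frac{j+\log_2L}{\alpha_j}\Bigr\rceil,\qquad k_{j,i}=K_j-\Bigl\lfloor\frac{(j-i)_+}{\gamma}\Bigr\rfloor\ge0 .$$

A *node* is a triple $(j,i,Q)$, where $Q$ is a cell of depth $k_{j,i}$. Its children are the nodes $(j,i+1,Q')$ with $Q'\subseteq Q$. To *evaluate* a node is to take $4^i$ fresh samples of $Q$. Its *score* is their mean plus
$$B_{j,i}=\begin{cases}2\cdot2^{-i+q(j-i)}&\text{if }i<j,\\-2^{-j}&\text{if }i\ge j,\end{cases}\qquad q=\frac1{2+2\beta}.$$

**Algorithm 2: Best-First Forest Search (BFFS)**

1. Evaluate all nodes with $i=0$.
2. Until round $T$, select the evaluated, unexpanded node with the highest score, and *expand* it by evaluating its children.

### 3.3 Regret guarantees

**Theorem 2.** *There is a constant $C=C(d,\beta,\alpha_0,L)$ such that the following hold for every $T$ and every profile $\varepsilon$.*

*(a) BFFS satisfies $R_T(\alpha)\le C\bigl(T\varepsilon(\alpha)+\Gamma(\varepsilon)\bigr)$ for all $\alpha\in\mathcal S$.*

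*(b) Any algorithm with $R_T(\alpha)\le T\varepsilon(\alpha)/8$ for all $\alpha\in\mathcal S$ has $R_T(\alpha')\ge\Gamma(\varepsilon)/C$ for all $\alpha'\le\gamma$.*

Up to constant factors, the regrets $T\varepsilon(\cdot)$ are therefore attainable exactly when $\Gamma(\varepsilon)\lesssim T\inf\varepsilon$.

*Proof insight.* For (a), a tree adapted to the true $\alpha$ keeps the highest score close to $f^\star$, and tree $j$ adds $O(F(2^{-j}))$ regret. For (b), the function $f_0$ of Lemma 2 is the same at every scale, and different scales force exploration of disjoint regions. The proof is in Appendix D.

**Corollary 3.** *Fix $m\in[1/2,1)$. One algorithm has*
$$R_T(\alpha)=O\bigl(T^m\ln T+T^{1-m/(1+z(\alpha))}\bigr)$$
*uniformly on $[\alpha_0,\gamma]$. Conversely, suppose an algorithm has $R_T(\alpha)=O(T^{1-m/(1+z(\alpha))})$ uniformly on a nondegenerate subinterval. Then $R_T(\alpha')=\Omega(T^m\ln T)$ for every $\alpha'\le\gamma$.*

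## 4 Conclusion

We characterized the achievable regret exponents when smoothness and margin are both unknown, and the attainable regrets up to constants when a positive margin exponent is known.

Two questions remain. The first is to obtain a constant-factor characterization with unknown margin. The second concerns $\alpha>1$, where Assumption 1 describes flatness at the maximum. Classes defined by higher-order derivatives have more structure and may have a different frontier.

## Appendix Overview

- **Appendix A** analyzes VOTE and proves Lemma 1.
- **Appendix B** proves Lemma 2.
- **Appendix C** proves Theorem 1 and Corollaries 1 and 2.
- **Appendix D** proves Theorem 2 and Corollary 3.

In the upper bounds, a round that samples $A$ is charged $\bar\Delta(A)$. The expected total charge equals the regret.

## A Concentration and elimination analysis

Fix $f\in\mathcal H(c,L)$.

**The good event.** Whether phase $j$ will be completed by round $T$ is determined at its start. If it will, then by (2), conditionally on the past, each of its empirical means has error above $2^{-j}$ with probability at most $2T^{-2}$. Completed phases involve at most $T$ cells in total. So, with probability at least $1-2/T$, every error in every completed phase $j$ is at most $2^{-j}$. The complement adds at most $2$ to the regret, and we work on the good event from now on.

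In a completed phase $j$, the elimination rule has two consequences:

- Every $Q\in S_j$ with $\bar\Delta(Q)\le2^{-j}$ is kept.
- Every kept cell has average gap at most $\min_{Q\in S_j}\bar\Delta(Q)+5\cdot2^{-j}$.

**Growth of the gaps.** Let $G_j$ be the largest average gap of a cell kept in phase $j$. Regard $\mathcal X$ as the only cell kept in phase $0$, with $k_0=0$.

If $k_j\ge k_{j-1}$, the cells of $S_j$ partition $\mathcal A_{j-1}$. Otherwise each of them is a union of cells kept in phase $j-1$. In both cases,
$$\frac1{|S_j|}\sum_{Q\in S_j}\bar\Delta(Q)\le G_{j-1},\qquad\text{and hence}\qquad G_j\le G_{j-1}+5\cdot2^{-j}. \tag{5}$$

**The first $J$ phases.** Let $Q_j$ be the cell of depth $\kappa_j=\lceil(j+\log_2L)/\alpha\rceil$ that contains $x^\star$. These cells are nested. By Assumption 1, $\Delta\le2^{-j}$ on $Q_j$. Also,
$$\operatorname{vol}(Q_j)=2^{-d\kappa_j}\ge2^{-d}L^{-a}2^{-ja}\ge\Lambda^{-1}2^{-ja}.$$
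We show by induction that every completed phase $j\le J$ satisfies
$$Q_j\subseteq\mathcal A_j\qquad\text{and}\qquad G_j\le6\cdot2^{-j}. \tag{6}$$
This is clear for $j=0$. Assume it for $j-1$, where $j\le J$. Then $Q_j\subseteq\mathcal A_{j-1}$, and (1) gives
$$\Lambda^{-1}2^{-ja}\le\operatorname{vol}(\mathcal A_{j-1})\le2L(24\cdot2^{-j})^\beta\le\Lambda2^{-j\beta}.$$
Thus $\beta-\lambda/j\le b_j\le a+\lambda/j$. The window $W_j$ therefore meets $I_c$, so $m_j\le\bar m$.

Every $b\in W_j$ satisfies $b\ge(\beta-2\lambda/j)_+$ and $b_j\ge\max(b,\beta)-\lambda/j$. By (3),
$$2^j2^{d\kappa_j}\operatorname{vol}(\mathcal A_{j-1})\le\Lambda2^{j(1+a-b_j)}\le\Lambda^2 2^{j(1+a-\max(b,\beta))}\le\Lambda^2T^{m(b)}.$$
Taking the infimum over $b\in W_j$ shows that $k_j$ exists and $k_j\ge\kappa_j$. All depth-$k_j$ subcells of $Q_j$ then belong to $S_j$. They have gap at most $2^{-j}$, so they are all kept if the phase is completed. This proves (6).

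**Proof of Lemma 1.** By (5) and (6), a phase $j\le J$, completed or not, is charged at most
$$|S_j|\,n_j\,G_{j-1}\le\bigl(\Lambda^2 2^{-j}T^{\bar m}\bigr)\bigl(9\cdot4^j\ln T\bigr)\bigl(12\cdot2^{-j}\bigr)=108\,\Lambda^2T^{\bar m}\ln T .$$

For completed phases $j\ge J$, (5) and (6) give $G_j\le11\cdot2^{-J}$. After phase $J$, every complete sweep is therefore charged at most $11\cdot2^{-J}$ per round on average. The same bound holds for the final sampling stage in step 2.

At most one sweep is incomplete. It is charged no more than the full sweep, which has at most $\Lambda^2T$ rounds. The total charge after phase $J$ is thus at most $22\Lambda^2T2^{-J}$. ∎

## B Proof of the lower bound

We prove Lemma 2. Let $\phi(x)=r(\|x\|/\rho)^\gamma$. This equals $\|x\|^\gamma$ if $b>0$ and $r\|x\|^\gamma$ if $b=0$. Since the intervals intersect, $b\le\min(a,a')$, and so $\gamma\ge\max(\alpha,\alpha')$. Put
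$$H=2^\gamma+8^\gamma(1+2^\gamma),\qquad L_0=H+2^b+2^d.$$
The gap of $f_0$ is $\phi/2\le\|x\|^{\alpha'}$, and $\operatorname{vol}\{\phi/2\le s\}\le\min\{1,(2s)^b\}$. Hence $f_0\in\mathcal H(c',L_0)$.

**Alternatives.** We have $r^{1/\alpha}\le\rho$. The cube $(\rho/2,\rho)^d$ therefore contains
$$n=\lfloor2\rho\,r^{-1/\alpha}\rfloor^d\ge\max\{2,\,r^{b-a}\}$$
disjoint open cubes $U_y$ of side $r^{1/\alpha}/4$, indexed by their centers $y$. On each of them, $2^{-\gamma}r\le\phi\le r$. Define
$$f_y(x)=\tfrac12\max\bigl\{1-\phi(x),\ 1+r-H\|x-y\|^\alpha\bigr\}.$$
This function takes values in $[0,1]$, is maximized at $y$, and has gap
$$\Delta_y(x)=\tfrac12\min\bigl\{r+\phi(x),\ H\|x-y\|^\alpha\bigr\}.$$
For $s\le1$, $\operatorname{vol}\{\Delta_y\le s\}\le(2s)^b+2^ds^a\le L_0s^\beta$. Hence $f_y\in\mathcal H(c,L_0)$.

The triangle inequality gives $\phi(x)\le2^\gamma(\phi(y)+\phi(x-y))\le2^\gamma(r+\|x-y\|^\alpha)$. If $f_y(x)\ne f_0(x)$, then
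$$H\|x-y\|^\alpha<r+\phi(x)\le(1+2^\gamma)r+2^\gamma\|x-y\|^\alpha .$$
This forces $\|x-y\|^\alpha<8^{-\gamma}r\le8^{-\alpha}r$, that is, $x\in U_y$. So outside $U_y$ we have $f_y=f_0$ and $\Delta_y\ge r/2$. Inside $U_y$ we have $0\le f_y-f_0\le r$.

**Change of measure.** Let $N_y$ count the rounds with $x_t\in U_y$. Let $\mathbb P_0$ and $\mathbb P_y$ be the laws of the interaction under $f_0$ and $f_y$. The hypothesis $R_T(f_y)\le rT/8$ gives $\mathbb E_yN_y\ge3T/4$.

At least $n-1\ge n/2$ centers satisfy $\mathbb E_0N_y\le T/2$. For each of these, the total variation distance between $\mathbb P_0$ and $\mathbb P_y$ is at least $1/4$. Pinsker's inequality and the chain rule give
$$\tfrac18\le\mathrm{KL}(\mathbb P_0\|\mathbb P_y)=\tfrac12\,\mathbb E_0\sum_{t=1}^T\bigl(f_y(x_t)-f_0(x_t)\bigr)^2\le\tfrac12r^2\,\mathbb E_0N_y .$$
Thus $\mathbb E_0N_y\ge1/(4r^2)$. Under $f_0$, each such round costs at least $2^{-\gamma-1}r$. Summing over these centers gives regret at least $2^{-\gamma-4}n/r\ge2^{-\gamma-4}r^{-(1+a-b)}$. ∎

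## C Proof of Theorem 1 and accompanying results

### C.1 Proof of Theorem 1

Write $e(c)=1-\theta(c)$.

**(i) implies (ii).** If $e(c)=0$ there is nothing to prove. Otherwise take $0<s<e(c)$ and $r=T^{-s}$. For large $T$ we have $R_T(c,L_0)\le rT/8$. Lemma 2 then gives $\theta(c')\ge s(1+a-\max(\beta,\beta'))$. Let $s$ increase to $e(c)$.

**(iii) implies (ii).** The point $b=\max(\beta,\beta')$ lies in both intervals. Hence $\theta(c')\ge m(b)\ge e(c)(1+a-b)$.

**(ii) implies (iii).** Taking $c'=c$ in (4) gives $e(c)\le1/2$ and $e(c)(1+z)\le1$. So
$$m_\theta(b)=\max\Bigl\{\tfrac12,\ \sup_{c\in\mathcal C:\ b\in I_c}e(c)(1+a-b)\Bigr\}$$
is a budget function. Any $b\in I_c\cap I_{c'}$ is at least $\max(\beta,\beta')$, so (4) yields
$$e(c)(1+a-b)\le m_\theta(b)\le\theta(c)\qquad\text{for all }c\in\mathcal C,\ b\in I_c. \tag{7}$$
This says that $\theta\ge\theta_{m_\theta}$ on $\mathcal C$.

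**(ii) implies (i).** We first smooth $m_\theta$. For each $c\in\mathcal C$, the function
$$b\mapsto b/2+\max\{1/2,\ e(c)(1+a-b)\mathbf 1\{b\in I_c\}\}$$
is nondecreasing, because $e(c)\le1/2$. Hence $b/2+m_\theta(b)$ is nondecreasing, and $m_\theta$ has countably many discontinuities. Enumerate them.

Let $m^{(n)}$ be the piecewise linear interpolant of $m_\theta$ whose knots are $0,1/n,2/n,\dots$ and the first $n$ discontinuities. It is a Lipschitz budget function. We claim that, for each fixed $c\in\mathcal C$ and as $n\to\infty$,
$$e(c)(1+a-b)-o(1)\le m^{(n)}(b)\le\theta(c)+o(1)\qquad\text{uniformly in }b\in I_c. \tag{8}$$

Indeed, $m^{(n)}(b)$ is a convex combination of values of $m_\theta$ at knots within $1/n$ of $b$. Knots in $I_c$ are handled by (7). A knot outside $I_c$ has positive weight only if the endpoint of $I_c$ next to it is not a knot. For large $n$, such an endpoint is a continuity point of $m_\theta$. The value at the knot is then within $o(1)$ of the value at that endpoint, where (7) applies. This proves (8).

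Choose $n(T)\to\infty$ so slowly that $m=m^{(n(T))}$ has Lipschitz constant at most $\sqrt{\ln T}$ for large $T$. Run VOTE with this $m$ and $\Lambda=\sqrt{\ln T}$.

Fix $c\in\mathcal C$ and $L$. Since regret is at most $T$, we may assume $e(c)>0$. Fix $0<\delta<e(c)$ and let $J=\lfloor(e(c)-\delta)\log_2T\rfloor$. For large $T$, the condition on $\Lambda$ in Lemma 1 holds. We check (3) for $j\le J$ and large $T$, in four cases.

- If $b>a$, the left side is at most $j\le\frac12\log_2T$.
- If $b\in I_c$, it is at most $\bigl(e(c)(1+a-b)-\delta\bigr)\log_2T$, and (8) applies.
- If $b<\beta$ and $j\le(\log_2T)/(2+2z)$, it equals $j(1+z)\le\frac12\log_2T$.
- If $b<\beta$ and $j$ is larger, then $\beta-b\le2\lambda/j=O(\ln\ln T/\ln T)$. The Lipschitz bound and (8) give $m(b)\ge e(c)(1+z)-o(1)$. The left side is at most $\bigl(e(c)(1+z)-\delta\bigr)\log_2T$.

Lemma 1 and (8) now give $R_T(c,L)\le T^{\theta(c)+\delta+o(1)}$. The algorithm does not depend on $c$, $L$ or $\delta$, so $\theta$ is achievable. Restarting it with horizons $4,8,16,\dots$ removes the need to know $T$ and preserves the exponents.

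**Nonincreasing budgets.** Let $m$ be nonincreasing and take $J=\lfloor(1-\theta_m(c))\log_2T\rfloor$. Condition (3) holds on $I_c$ by the definition of $\theta_m$. It holds for $b<\beta$ by monotonicity, and for $b>a$ because $J\le\frac12\log_2T$. Since $\bar m\le\theta_m(c)$, Lemma 1 gives $R_T(c,L)=O(T^{\theta_m(c)}\ln^3T)$. ∎

### C.2 Proof of Corollary 1

(a) All the intervals contain $\beta$. With $m=\inf\theta$, condition (4) gives $m\ge1/2$ and $\theta\ge\max\{m,1-m/(1+z)\}$. The right side is the rate of the constant budget $m$, so it is achievable.

The choice $m=1$ gives the constant rate $1$, which is not minimal. The remaining rates are pairwise incomparable: a larger $m$ is worse as $z\to0$ and better for large $z$.

(b) The first claim follows from Theorem 1. For the second, fix $b\ge0$, define $z_b$ by $1-m(b)=1/(z_b+2)$, and let $c_b$ be the class with interval $[b,b+z_b]$. This class exists unless $b=z_b=0$. For $0\le t\le z_b$, the hypotheses give
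$$\frac{1+z_b-t}{z_b+2}\le m(b+t)\le m(b).$$
Hence $\theta_m(c_b)=m(b)$.

Let $\theta\le\theta_m$ be achievable. By (7),
$$m(b)=(1-m(b))(1+z_b)\le m_\theta(b)\le\theta(c_b)\le m(b).$$
In the exceptional case $b=z_b=0$, we have $m\equiv1/2$. The classes with intervals $[0,a]$ then have $\theta_m\to1/2$ as $a\to0$, so (7) gives $m_\theta(0)=1/2$.

Thus $m_\theta=m$ everywhere, and $\theta\ge\theta_{m_\theta}=\theta_m$. ∎

### C.3 Proof of Corollary 2

For $\beta\le\beta'$, the two intervals intersect exactly when $\beta'\le a$. Substitute the minimax exponents in (4). The pair $(c,c')$ gives $z+2\le(z'+2)(1+\beta'-\beta)$, and the pair $(c',c)$ gives $z\ge z'$. ∎

## D Proofs for the known-margin problem

Here $C$ denotes constants depending only on $d,\beta,\alpha_0,L$. With $z_0=z(\alpha_0)$,
$$F(r)\le(r'/r)^{1+z_0}F(r')\quad\text{for }0<r\le r'\le1,\qquad F(1)=1.$$
Comparing the integral with sums over geometric scales gives
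$$\sum_{j\ge0}F(2^{-j})\le C\,\Gamma(\varepsilon),\qquad\Gamma(\varepsilon)\le C\sum_{i\ge0}F(2^{-i\gamma}). \tag{9}$$

### D.1 Proof of Theorem 2(a)

Assume $\Gamma(\varepsilon)<\infty$. Fix $\alpha\in\mathcal S$ and $f\in\mathcal H((\alpha,\beta),L)$. Draw the samples of every node in advance, and let $\xi_{j,i,Q}$ be the error of their mean.

Each node has at most $D=2^{d\lceil1/\gamma\rceil}$ children. With $N_j=2^{dK_j-j\beta}$, the definitions give
$$2^{dk_{j,i}}\le2^dN_j\,2^{\beta\min(i,j)},\qquad 2^jN_j\le CF(2^{-j}). \tag{10}$$
By (9) and (10), step 1 is charged at most $C\Gamma(\varepsilon)$.

**The highest score stays close to $f^\star$.** Let $j$ be the largest integer with $2^{-j}\ge\varepsilon(\alpha)$, so that $\alpha_j\le\alpha\le\gamma$. Consider the infinite path of nodes in tree $j$ whose cells contain $x^\star$. Its level-$i$ cell has gap at most
$$L2^{-\alpha k_{j,i}}\le2^{-j}2^{\alpha(j-i)_+/\gamma}\le2^{-\min(i,j)}.$$

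Write $\xi_i$ for the errors along this path, and let $G$ be the supremum of $(f^\star-\text{score})_+$ along it. With $\tau_i=2^{-i+q(j-i)}$,
$$G\le\sum_{i<j}(|\xi_i|-\tau_i)_++2\cdot2^{-j}+\sum_{i\ge j}|\xi_i|.$$
By (2), $\mathbb E|\xi_i|\le C2^{-i}$. For $i<j$, take $p=1+2/q$ to obtain
$$\mathbb E(|\xi_i|-\tau_i)_+\le\frac{\mathbb E|\xi_i|^p}{\tau_i^{p-1}}\le C2^{-i}2^{-2(j-i)}=C2^{-j}2^{-(j-i)}.$$
Summing gives $\mathbb EG\le C2^{-j}\le C\varepsilon(\alpha)$.

At every selection in step 2, some node of this path is evaluated and unexpanded. Every selected node $(j,i,Q)$, in any tree, therefore has score at least $f^\star-G$. Equivalently,
$$\bar\Delta(Q)\le G+\xi_{j,i,Q}+B_{j,i}. \tag{11}$$

**Expansions with small gap.** The children of a node partition its cell into equal parts and receive equal numbers of samples. A full expansion at level $i$ thus takes at most $4D\cdot4^i$ rounds and is charged $\bar\Delta(Q)$ per round on average.

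Only the last expansion can be incomplete, and we charge it in full. Its length is at most $4DT$, because its parent has been evaluated and so $4^i\le T$. Expansions with $\bar\Delta(Q)\le2G$ are therefore charged at most $2(1+4D)TG$ in total. This has expectation at most $CT\varepsilon(\alpha)$.

**The other expansions.** If $\bar\Delta(Q)>2G$, then (11) gives $\bar\Delta(Q)\le2(\xi_{j,i,Q}+B_{j,i})$. The expected charge of such expansions at level $i$ of tree $j$ is at most
$$E_{j,i}=4D\cdot4^i\sum_Q\bar\Delta(Q)\,\mathbb P\bigl(\bar\Delta(Q)\le2(\xi_{j,i,Q}+B_{j,i})\bigr),$$
where the sum runs over all cells of depth $k_{j,i}$.

Let $Z\ge0$ satisfy $\mathbb P(Z\ge t)=e^{-t^2/4}$ for $t\ge0$. By (2), each $\xi_{j,i,Q}$ is stochastically dominated by $2^{-i}Z$. By (1), at most $2L(2t)^\beta2^{dk_{j,i}}$ of these cells have average gap at most $t$. Together with (10), this gives
$$E_{j,i}\le C\,4^iN_j\,2^{\beta\min(i,j)}\;\mathbb E\bigl(2^{-i}Z+B_{j,i}\bigr)_+^{1+\beta}.$$
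We bound the expectation in two cases.

- For $i<j$, it is at most $C2^{-i(1+\beta)}2^{(j-i)/2}$, since $q(1+\beta)=1/2$. Hence $E_{j,i}\le C2^jN_j2^{-(j-i)/2}$.
- For $i\ge j$, it equals $2^{-i(1+\beta)}\mathbb E(Z-2^{i-j})_+^{1+\beta}$, which is at most $2^{-i(1+\beta)}4^{-(i-j)}\mathbb EZ^{3+\beta}$. Hence $E_{j,i}\le C2^jN_j2^{-(i-j)}$.

Summing over $i$ and $j$ and using (9) and (10) gives $\sum_{j,i}E_{j,i}\le C\Gamma(\varepsilon)$. ∎

### D.2 Proof of Theorem 2(b)

Apply Lemma 2 with $b=\beta$ and $r=2^{-i\gamma}$, so that $\rho=2^{-i}$. For every $i\ge0$ the reference function is $f_0(x)=(1-\|x\|^\gamma)/2$. It belongs to $\mathcal H((\alpha',\beta),L)$ for all $\alpha'\le\gamma$.

The hypothesis of the lemma holds for each $\alpha\in\mathcal S$ with $\varepsilon(\alpha)\le r$. Taking the supremum over these $\alpha$, the cube $(2^{-i-1},2^{-i})^d$ contributes at least $2^{-\gamma-4}F(2^{-i\gamma})$ to $R_T(f_0)$. These cubes are disjoint, so (9) gives $R_T(f_0)\ge\Gamma(\varepsilon)/C$. ∎

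### D.3 Proof of Corollary 3

For the upper bound, take $\varepsilon(\alpha)=T^{-m/(1+z(\alpha))}$. Then $F\le T^m$, and $F$ vanishes below $1/T$. Thus $\Gamma(\varepsilon)\le1+T^m\ln T$, and Theorem 2(a) applies.

For the lower bound, let $\mathcal S$ be the given subinterval and let $A\ge1$ be the constant in the assumed bound. For large $T$, the profile $\varepsilon(\alpha)=8AT^{-m/(1+z(\alpha))}$ takes values in $(0,1]$ and satisfies the hypothesis of Theorem 2(b). On the range of $\varepsilon$ we have $F\ge(8A)^{-(1+z_0)}T^m$. This range is an interval whose measure under $dr/r$ is a positive multiple of $\ln T$. Hence $\Gamma(\varepsilon)=\Omega(T^m\ln T)$. ∎
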